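# Random-$k$ Has the Order-Optimal Worst-Case Error Floor in Fading-Limited Non-Convex Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning (OTA-FL), a shortage of orthogonal waveforms allows only $k$ of the $d$ gradient entries to be updated per round. Strategies such as AgeTop-$k$ choose these entries by magnitude and age. We ask how far any such choice can lower the error floor, the long-run average squared gradient norm at a constant learning rate $\eta\le 1/(2L)$. We assume an $L$-smooth global loss, bounded heterogeneity, and mild moment conditions on the fading. Random-$k$ then has a floor of at most $\eta L\sigma^2$, where $\sigma^2$ is the total channel noise power over all $d$ entries. When fading noise dominates thermal noise and there are at least two clients, we construct a non-convex instance on which *every* selection rule has floor $\Omega(\eta L\sigma^2)$, even if it knows the losses and their exact gradients. For identical clients and thermal noise variance $\sigma_z^2$, we prove a floor of $\Omega((\eta L)^{12}d\sigma_z^2)$, which matches Random-$k$ for fixed $\eta L$. In contrast, suppose the local losses are smooth and convex, their average is strongly convex, $\sigma_z>0$, and $\eta\le1/(6L)$. Then selection alone lowers the floor to $O((k/d)\eta L\sigma^2)$, after a long transient.

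## I. Introduction

OTA-FL lets all clients transmit their gradients at once and uses the wireless channel to add them [2]. Each gradient entry occupies one orthogonal waveform. When there are fewer waveforms than model parameters, the edge server must decide in every round which entries to update.

Many rules have been designed for this decision. rTop-$k$ [3] samples at random among the $r$ largest entries, and rAge-$k$ [4] takes the oldest of them. Du, Zhu, Li and Yang [1] proposed AgeTop-$k$ for OTA-FL, which combines age with magnitudes stored at the server. Later work reserves separate waveforms for magnitude and age [5], or adds a multi-antenna receiver [6].

The convergence bound in [1] has an error floor with two notable features. It contains a compression term of at least $2(1-k/d)G^2$, where $G$ bounds the gradients, and this term does not shrink with the learning rate. Its thermal noise term, however, is only $\eta Lk\sigma_z^2$, which scales with $k$ rather than $d$. The bound in [6] has a similar pair of terms. Uniformly random selection needs no compression term, but it pays for the noise on all $d$ entries. It is natural to ask whether a good rule can have both advantages. Unselected entries receive no noise, so a rule might park most entries at good values and expose only $k$ of them to the channel.

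The lower bounds we know of do not settle this question. Acharya *et al.* [7] show that adaptive coordinate sampling does not improve minimax rates for convex or strongly convex losses. Minimax bounds are also known for over-the-air convex optimization [8] and for compressed non-convex optimization [9]. These bounds vanish as the number of rounds grows, and they rely on the algorithm not knowing the loss. The lower bounds for stochastic gradient descent in [10] involve no selection. The closest example is due to Stich, Raj and Jaggi [11]. It is a quadratic on which greedy selection gains only a constant factor, but it is noiseless and has no floor.

To obtain a lower bound against all rules, we make the channel noise push every selected entry in the same direction on average. The mean of the parameters then keeps moving, whichever entries are chosen. A small oscillating function of this mean changes the gradient of all parked entries faster than a rule can readjust them.

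Our contributions are as follows. All of them concern the constant-rate update of [1], under the assumptions of Section III.

- **Fading-limited channels.** With at least two clients, one non-convex instance forces a floor of $\Omega(\eta L\sigma^2)$ for every $k$ and every rule. This matches Random-$k$ up to a universal constant. The instance satisfies all four assumptions of [1].
- **Thermal noise.** With identical clients, every rule has a worst-case floor of $\Omega((\eta L)^{12}d\sigma_z^2)$. For fixed $\eta L$, the optimal floor therefore scales with $d$ and not with $k$.
- **Strongly convex losses.** With smooth convex local losses, positive thermal noise and $\eta\le1/(6L)$, a server-side rule improves on the worst-case floor of Random-$k$ by a factor of order $d/k$. This factor is optimal.

## II. System Model and Instance Design

There are $N$ clients with differentiable losses $f_n:\mathbb R^d\to\mathbb R$. The global loss is $f=\frac1N\sum_n f_n$, and $f^*=\inf f$. We call $(f_1,\dots,f_N)$ an *instance*.

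### A. Partial Gradient Updates Over the Air

As in [1], the global model evolves by

$$
\theta^{t+1}=\theta^t-\eta S^t\Big(\frac1N\sum_{n=1}^N h_n^t\nabla f_n(\theta^t)+\xi^t\Big). \tag{1}
$$

Here $S^t$ is a diagonal binary matrix with exactly $k$ ones, and $\xi^t\sim\mathcal N(0,\sigma_z^2I_d)$ is thermal noise. The fading gains $h_n^t$ are i.i.d. with mean $1$ and variance $\sigma_h^2$. All channel variables are independent. A general mean $\mu_h>0$ reduces to this case on replacing $(\eta,h,\xi)$ by $(\eta\mu_h,h/\mu_h,\xi/\mu_h)$.

Performance is measured by

$$
\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2,
$$

and the *error floor* is $\limsup_{T\to\infty}\mathcal E_T$.

### B. Noise-Driven Hard Instances

We build the non-convex instances in normalized units. For a length scale $\ell>0$, put

$$
x=\theta/\ell,\qquad f_n(\theta)=\frac{\ell^2}{\eta}F_n(\theta/\ell). \tag{2}
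$$

Then $x^t$ follows (1) with losses $F_n$, learning rate $1$, and thermal variance $z^2=(\eta/\ell)^2\sigma_z^2$. Gradients scale as $\nabla f_n=(\ell/\eta)\nabla F_n$.

Let $u$ be a smooth $2\pi$-periodic function with mean zero, and let $U$ be an antiderivative. For $\varepsilon,\omega>0$, the global loss is

$$
F(x)=\sum_{j=1}^dU(x_j)+\frac{d\varepsilon}{\omega}\sin(\omega m),\qquad m=\frac1d\sum_{j=1}^dx_j. \tag{3}
$$

This function is bounded. Its gradient $g=\nabla F$ and its Hessian satisfy

$$
g_j=u(x_j)+\varepsilon\cos(\omega m),\qquad \|\nabla^2F\|\le\|u'\|_\infty+\varepsilon\omega. \tag{4}
$$

Hence $f$ is $L$-smooth whenever $\|u'\|_\infty+\varepsilon\omega\le\eta L$.

We choose $u$ so that zero-mean noise carries an updated entry forward through the wells of $U$. Under fading, we do this by letting the disagreement between clients, and thus the noise variance, depend on position. This is the Büttiker–Landauer ratchet of statistical physics [12]–[14]. Under thermal noise, a weaker drift arises from the discreteness of the steps.

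In both cases $m$ advances at a rate that no rule can reduce to zero. By (4), the gradient is small only if most of the values $-u(x_j)$ track $\varepsilon\cos(\omega m)$. We show that this is impossible when $\omega$ is large.

## III. Convergence Analysis

We first specify the admissible rules and the assumptions.

**Definition 1.** A *selection rule* chooses $S^t$ as a measurable function of the instance, the initial model, the channel variables of rounds before $t$, and an independent random seed. It is *server-side* if it accesses the instance and the channel only through the received signals. *Random-$k$* selects a fresh, uniformly random set of $k$ entries in each round.

This definition includes AgeTop-$k$ and all the baselines of [1], with any candidate size and any initialization. It also includes their idealized versions that use the exact current gradient.

**Assumption 1.** *The fading satisfies $\sigma_h^2\le N$ and $\mathbb E(h_n^t-1)^4\le9\sigma_h^4$.*

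**Assumption 2.** *The global loss is bounded below, and $\nabla f$ is $L$-Lipschitz.*

**Assumption 3.** *For all $\theta$, $\frac1N\sum_n\|\nabla f_n(\theta)-\nabla f(\theta)\|^2\le\sigma_g^2$.*

Assumption 1 holds for the Rayleigh fading used in [1], and for channels without fading. Assumptions 2 and 3 correspond to those with the same numbers in [1]. We write

$$
\nu=\frac{\sigma_h^2}{N},\qquad \sigma^2=\nu\sigma_g^2+d\sigma_z^2 .
$$

The channel is *fading-limited* if $\nu\sigma_g^2>0$ and $\nu\sigma_g^2\ge d\sigma_z^2$. The symbols $c$ and $C$ denote positive universal constants, whose values may change between occurrences.

Our benchmark follows from the standard descent argument, and we claim no novelty for it.

**Proposition 1.** *Under Assumptions 1–3 and $\eta L\le1/2$, Random-$k$ satisfies*

$$
\mathcal E_T\le\frac{2d\,(f(\theta^0)-f^*)}{k\eta T}+\eta L\sigma^2. \tag{5}
$$

The main result is that, on fading-limited channels, no rule improves this floor by more than a constant factor.

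**Theorem 1.** *Let Assumption 1 hold, let $N\ge2$ and $\eta L\le1/2$, and let the channel be fading-limited. There is an instance satisfying Assumptions 2 and 3, with $\sup f-f^*\le C\eta\sigma^2$, such that*

$$
\mathcal E_T\ge c\,\eta L\sigma^2\qquad\text{for all }T\ge\frac{Cd}{k\eta L},
$$

*for every $k\in\{1,\dots,d\}$, every $\theta^0$, and every selection rule.*

*The instance also satisfies the other two assumptions of [1] at every $\theta$. The entries of each client's gradient differ in magnitude by a factor of at most $3$, and $\frac1N\sum_n\|\nabla f_n(\theta)\|^2\le2\sigma_g^2$.*

*Proof:* See Appendix C.

**Remark 1.** The first term of (5) cannot be improved either. Take identical clients with $f=\lambda y^2/2$, where $y=\mathbf 1^\top\theta/\sqrt d$. Every rule has $\mathbb Ey^t=(1-\eta\lambda k/d)^ty^0$. For $T\ge d/(2k\eta L)$, the choice $\lambda=d/(2k\eta T)\le L$ gives $\mathcal E_T\ge d\,f(\theta^0)/(4k\eta T)$.

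Like [1], Theorem 1 requires only the global loss to be $L$-smooth. Its local losses have a larger smoothness constant. The next result needs neither heterogeneity nor fading, and all its local losses are $L$-smooth.

**Theorem 2.** *Let Assumption 1 hold, and let $\sigma_z>0$ and $\eta L\le1/2$. There is an instance with $f_1=\dots=f_N$, satisfying Assumption 2 and having bounded gradients, such that*

$$
\mathcal E_T\ge c\,(\eta L)^{12}d\sigma_z^2\qquad\text{for all }T\ge\frac{Cd}{k(\eta L)^2},
$$

*for every $k\in\{1,\dots,d\}$, every $\theta^0$, and every selection rule.*

*Proof:* See Appendix D.

**Remark 2.** For $N\ge2$ and any mix of the two noise sources, the best worst-case floor thus lies between $c(\eta L)^{12}\sigma^2$ and $\eta L\sigma^2$. Neither bound depends on $k$. The terms involving $G$ can be removed from the floor of [1] by using Random-$k$. For fixed $\eta L$, however, no rule can remove them while keeping a thermal term of order $k\sigma_z^2$ as $d/k\to\infty$.

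Non-convexity is essential to Theorem 2, as our last result shows.

**Theorem 3.** *Let Assumption 1 hold, and let $N\ge2$, $\sigma_z>0$ and $\eta L\le1/6$. Fix $0<\lambda\le L$ and $D>0$. Consider the instances satisfying Assumption 3 in which each $f_n$ is convex and $L$-smooth, $f$ is $\lambda$-strongly convex, and the minimizer $\theta^*$ satisfies $\|\theta^0-\theta^*\|\le D$.*

1. *A server-side rule that knows these parameters has floor at most $5\frac kd\eta L\sigma^2$ on every such instance.*
2. *On one such instance, every rule has floor at least $\frac12\frac kd\eta L\sigma^2$, and Random-$k$ has floor at least $\frac12\eta L\sigma^2$.*

*Proof:* See Appendix E.

**Remark 3.** The rule in Theorem 3 searches a grid whose size can be exponential in $d$, so it is not a practical proposal. It shows that parking entries does lower the floor. In particular, the floor can benefit from adaptivity even for strongly convex losses, where the minimax rates studied in [7] do not.

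## IV. Conclusion

For constant-rate OTA-FL over fading-limited channels, we determined the best worst-case error floor attainable by entry selection, up to a universal constant. Random-$k$ already attains it, so any larger gain from age or magnitude must use more structure than the assumptions of [1] provide. Strong convexity with smooth convex local losses is one such structure.

Our lower-bound constants are small and have not been optimized. When thermal noise dominates, the gap between the exponents $1$ and $12$ of $\eta L$ remains open. The bounds concern the update (1). They do not cover error feedback, averaged iterates, or the reuse of stale gradients in the model update, as in [5].

## V. Appendix

Below, $\mathbb E_t$ denotes expectation conditional on everything determined before the transmission in round $t$, including $S^t$. Let $y^t$ be the vector in parentheses in (1). Independence gives $\mathbb E_ty^t=\nabla f(\theta^t)$ and

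$$
\mathbb E_t\|S^ty^t\|^2=\|S^t\nabla f(\theta^t)\|^2+\frac\nu N\sum_n\|S^t\nabla f_n(\theta^t)\|^2+k\sigma_z^2. \tag{6}
$$

For $N\ge2$, put $N_1=\lfloor N/2\rfloor$ and $N_2=\lceil N/2\rceil$. Define the client weights $q_n=\sqrt{N_2/N_1}$ for $n\le N_1$, and $q_n=-\sqrt{N_1/N_2}$ otherwise. Then

$$
\sum_nq_n=0,\qquad \frac1N\sum_nq_n^2=1,\qquad |q_n|\ge\frac1{\sqrt2}. \tag{7}
$$

We write $\langle\cdot\rangle$ for the average of a function over $[0,2\pi]$.

### A. Proof of Proposition 1

Average (6) over the random mask. By Assumption 3, the result is at most $\frac kd\big((1+\nu)\|\nabla f(\theta^t)\|^2+\sigma^2\big)$. Since $\eta L(1+\nu)\le1$, smoothness gives

$$
\mathbb E[f(\theta^{t+1})\mid\theta^t]\le f(\theta^t)-\frac{\eta k}{2d}\big(\|\nabla f(\theta^t)\|^2-\eta L\sigma^2\big). \tag{8}
$$

Summing over $t$ proves (5). ∎

### B. A Drifting Mean Forces a Large Gradient

We work in the units (2), with the loss (3). Let $I^t$ be the selected set. For $j\in I^t$, write $\Delta_j=x_j^{t+1}-x_j^t$, so that $\mathbb E_t\Delta_j=-g_j$. We omit the superscript $t$ when it is clear.

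Fix a smooth $1$-Lipschitz function $\Lambda:\mathbb R\to[-2,2]$ with bounded second derivative and with $\Lambda(s)=s$ on $[-1,1]$. Define

$$
a(s)=\Lambda\big(-u(s)/\varepsilon\big),\qquad \delta_j=a(x_j+\Delta_j)-a(x_j).
$$

**Lemma 1.** *Suppose there are $\Gamma,b,v>0$ and a bounded continuous function $\chi$ such that, at every state and for every selected $j$,*

- *(C1) $|g_j|\le\Gamma$;*
- *(C2) $\mathbb E_t\Delta_j^2$, $|\mathbb E_t\delta_j|$ and $\mathbb E_t\delta_j^2$ are all at most $b$;*
- *(C3) $\mathbb E_t[\Delta_j+\chi(x_j+\Delta_j)-\chi(x_j)]\ge v$.*

*Suppose also that $\omega=8b/v\ge1$. Then, for every rule and every $T\ge\frac{8d}{kv}\big(\|\chi\|_\infty+\frac5\omega\big)$,*

$$
\frac1T\sum_{t<T}\mathbb E\|g^t\|^2\ge\frac{dv^2}{300}\min\Big\{\frac\varepsilon\Gamma,\frac vb\Big\}^2 .
$$

The function $\chi$ is a corrector, as in the usual Poisson-equation method for Markov chains [15].

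*Proof.* Sum (C3) over all updates. The terms in $\chi$ telescope for each entry, so

$$
\sum_{t<T}\mathbb E\sum_{j\in I^t}(-g_j^t)\ge kvT-2d\|\chi\|_\infty. \tag{9}
$$

*Case 1: $k/d>v^2/(160b^2)$.* By the condition on $T$, the right side of (9) is at least $\frac34kvT$. Cauchy–Schwarz gives

$$
\frac1T\sum_{t<T}\mathbb E\|g^t\|^2\ge\frac9{16}kv^2\ge\frac{dv^4}{300b^2}.
$$

*Case 2: $k/d\le v^2/(160b^2)$.* Put $A=\sum_ja(x_j)$ and consider the test function

$$
V(m,A)=\frac1\omega\Big(A\sin(\omega m)-\frac d4\sin(2\omega m)\Big).
$$

Since $|A|\le2d$, we have $|V|\le9d/(4\omega)$ and $|\partial_m^2V|\le3d\omega$. Moreover,

$$
\partial_mV=\frac d2+\cos(\omega m)\big(A-d\cos(\omega m)\big).
$$

By (4), $a(x_j)=\Lambda(\cos(\omega m)-g_j/\varepsilon)$. Thus $|a(x_j)-\cos(\omega m)|\le|g_j|/\varepsilon$, and

$$
\Big|\partial_mV-\frac d2\Big|\le\frac{\|g\|_1}\varepsilon. \tag{10}
$$

Let $(m^+,A^+)$ be the values after one round. Conditions (C1) and (C2) give

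$$
|\mathbb E_t(m^+-m)|\le\frac{k\Gamma}d,\qquad \mathbb E_t(m^+-m)^2\le\frac{k^2b}{d^2},
$$

$$
|\mathbb E_t(A^+-A)|\le kb,\qquad \mathbb E_t(A^+-A)^2\le k^2b.
$$

We first change $m$ with $A$ fixed. Taylor's theorem and (10) yield

$$
\mathbb E_t[V(m^+,A)-V(m,A)]\ge\frac12\sum_{j\in I^t}(-g_j)-\frac{k\Gamma}{d\varepsilon}\|g\|_1-\frac{3\omega k^2b}{2d}. \tag{11}
$$

Next, $V(m^+,A^+)-V(m^+,A)=(A^+-A)\sin(\omega m^+)/\omega$. Replacing $m^+$ by $m$ here changes the value by at most $|A^+-A|\,|m^+-m|$. By Cauchy–Schwarz,

$$
\mathbb E_t[V(m^+,A^+)-V(m^+,A)]\ge-\frac{kb}\omega-\frac{k^2b}d. \tag{12}
$$

The choice of $\omega$ gives $kb/\omega=kv/8$. The two terms containing $k^2$ have total size at most $5\omega k^2b/(2d)$, which is at most $kv/8$ in the present case.

Now add (11) and (12), sum over $t$, and apply (9) and the bound on $|V|$:

$$
\frac{k\Gamma}{d\varepsilon}\sum_{t<T}\mathbb E\|g^t\|_1\ge\frac{kvT}4-d\|\chi\|_\infty-\frac{9d}{2\omega}\ge\frac{kvT}8 .
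$$

Since $\|g\|^2\ge\|g\|_1^2/d$, Jensen's inequality gives $\frac1T\sum_{t<T}\mathbb E\|g^t\|^2\ge d\big(\varepsilon v/(8\Gamma)\big)^2$. ∎

### C. Proof of Theorem 1

*The instance.* Let $\zeta=d\sigma_z^2/(\nu\sigma_g^2)\in[0,1]$. Let $\tau=c_1\eta L$, where the small universal constant $c_1$ is fixed at the end. Define

$$
Q(s)=2+3\zeta+\sin s,\qquad u(s)=\tau\Big(Q(s)\sin s-\frac12\Big),\qquad \varepsilon=\frac\tau4 .
$$

Then $1\le Q\le6$, $\langle u\rangle=0$ and $\|u'\|_\infty\le7\tau$. Condition (C1) holds with $\Gamma=7\tau$.

With $F$ as in (3), set

$$
F_n(x)=F(x)+q_n\sum_jH(x_j),\qquad H'(s)=\sqrt{\frac{2\tau(2+\sin s)}\nu},\qquad \Big(\frac\ell\eta\Big)^2=\frac{\nu\sigma_g^2}{6\tau d}.
$$

By (7), the $F_n$ average to $F$. The heterogeneity of the $f_n$ is $(\ell/\eta)^2\sum_jH'(x_j)^2\le\sigma_g^2$, so Assumption 3 holds.

*Condition (C2).* The normalized thermal variance is $z^2=6\tau\zeta$. For small $\tau$, (7) gives

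$$
\mathbb E_t\Delta_j^2=(1+\nu)g_j^2+\nu H'(x_j)^2+z^2=2\tau Q(x_j)+(1+\nu)g_j^2\le13\tau. \tag{13}
$$

The first two derivatives of $u/\varepsilon$, and hence of $a$, are bounded by universal constants. Therefore $|\mathbb E_t\delta_j|\le C|g_j|+C\,\mathbb E_t\Delta_j^2$ and $\mathbb E_t\delta_j^2\le C\,\mathbb E_t\Delta_j^2$. So (C2) holds with $b=C_1\tau$, where $C_1\ge13$ is universal and does not depend on $\omega$.

*Condition (C3).* The variable $\Delta_j+g_j$ is a sum of independent centered variables. Each has a fourth moment at most nine times its squared variance, and expanding the fourth power shows that the sum does too. With (13), this gives $\mathbb E_t|\Delta_j|^3\le C\tau^{3/2}$.

Define

$$
p(s)=\frac{e^{-\cos s}}{\langle e^{-\cos}\rangle},\qquad \chi(s)=\int_0^s\big(p(s')-1\big)\,ds'.
$$

Then $\chi$ is periodic, $p\ge e^{-2}$, and $p'(s)=p(s)\sin s$. Expand $s+\chi(s)$ to second order at $s=x_j$. By (4) and (13), the left side of (C3) equals

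$$
p(s)\big(-g_j+\tau Q(s)\sin s\big)+O(\tau^{3/2})=p(s)\Big(\frac\tau2-\varepsilon\cos(\omega m)\Big)+O(\tau^{3/2}),
$$

with a universal implied constant. The leading term is at least $e^{-2}\tau/4>\tau/30$. Thus (C3) holds with $v=\tau/40$ for small $\tau$.

*The lower bound.* Set $\omega=8b/v=320C_1$. By (4), $\|\nabla^2F\|\le(7+80C_1)\tau$. Choose $c_1$ so that this is at most $\eta L$, the smallness conditions above hold, and $\tau\le1/4900$. Then Assumption 2 holds.

For $T\ge Cd/(k\eta L)$, Lemma 1 gives

$$
\mathcal E_T\ge\Big(\frac\ell\eta\Big)^2c\,d\tau^2=\frac{c\,\tau\nu\sigma_g^2}6 .
$$

This is the claimed bound, because $\tau=c_1\eta L$ and $\nu\sigma_g^2\ge\sigma^2/2$.

*The remaining properties.* The oscillation of $F$ is at most $Cd\tau$, so that of $f$ is at most $C\eta\sigma^2$. Also, $\|\nabla f\|^2\le49\tau\nu\sigma_g^2/6\le\sigma_g^2$. Together with Assumption 3, this gives the bound $2\sigma_g^2$.

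Finally, put $B=|q_n|\sqrt{2\tau/\nu}$, so that $B\ge\sqrt\tau$. Then $|q_n|H'\in[B,\sqrt3B]$ and $|g_j|\le7\tau\le B/10$. Any two entries of $\nabla F_n$ therefore have magnitude ratio at most $(\sqrt3+0.1)/0.9<3$. ∎

### D. Proof of Theorem 2

*The instance.* Let every $F_n$ equal $F$, and choose $\ell$ so that $z^2=2\ln3$. Let $\alpha=c_2\eta L$ for a small universal constant $c_2$, and set

$$
w(s)=\cos s-\cos2s,\qquad u=-\alpha w,\qquad \varepsilon=\alpha^4.
$$

A selected entry moves by $\Delta_j=-\bar hg_j+zZ$, where $\bar h=\frac1N\sum_nh_n^t$ and $Z$ is an independent standard normal variable. Assumption 1 gives $\mathbb E\bar h^2=1+\nu\le2$ and $\mathbb E|\bar h|^3\le C$.

Condition (C1) holds with $\Gamma=3\alpha$. Since $|\delta_j|\le4$, condition (C2) holds with $b=16$ for small $\alpha$.

*Condition (C3).* Let $(P\chi)(s)=\mathbb E\chi(s+zZ)$. This operator multiplies the Fourier mode of frequency $i$ by $3^{-i^2}$. Hence $I-P$ is invertible on mean-zero trigonometric polynomials, and $P(I-P)^{-1}$ multiplies frequency $i$ by $1/(3^{i^2}-1)$. For $i=1,2$, these multipliers are $1/2$ and $1/80$.

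We take $\chi=\alpha\chi_1+\alpha^2\chi_2+\alpha^3\chi_3$, where the $\chi_i$ are the mean-zero trigonometric polynomials defined successively by

$$
(I-P)\chi_1=w,\qquad (I-P)\chi_2=w\varphi_1',\qquad (I-P)\chi_3=W-\langle W\rangle. \tag{14}
$$

Here $\varphi_i=P\chi_i$ and

$$
W=w\varphi_2'+\frac{1+\nu}2w^2\varphi_1''.
$$

The second equation in (14) is solvable because $w\varphi_1'$ is odd. All degrees and coefficients are bounded by universal constants.

Put $\varphi=P\chi$ and $s=x_j$. Then $\mathbb E_t\chi(s+\Delta_j)=\mathbb E_t\varphi(s-\bar hg_j)$. The first three derivatives of $\varphi$ are $O(\alpha)$, and $-g_j=\alpha w(s)+O(\alpha^4)$. By Taylor's theorem, the left side of (C3) is

$$
\alpha w-(I-P)\chi+\alpha w\varphi'+\frac{1+\nu}2\alpha^2w^2\varphi''+O(\alpha^4)=\alpha^3\langle W\rangle+O(\alpha^4),
$$

where the equality uses (14).

It remains to compute $\langle W\rangle$. In the following, dots denote terms of frequency $3$ or $4$:

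$$
\begin{aligned}
\varphi_1&=\tfrac12\cos s-\tfrac1{80}\cos2s,\\
w\varphi_1'&=-\tfrac{19}{80}\sin s-\tfrac14\sin2s+\cdots,\\
\varphi_2'&=-\tfrac{19}{160}\cos s-\tfrac1{160}\cos2s+\cdots,\\
w^2&=1-\cos s+\tfrac12\cos2s+\cdots.
\end{aligned}
$$

It follows that $\langle w\varphi_2'\rangle=-9/160$ and $\langle w^2\varphi_1''\rangle=21/80$. Therefore

$$
\langle W\rangle=\frac{21(1+\nu)-9}{160}\ge\frac3{40},
$$

and (C3) holds with $v=\alpha^3/20$ for small $\alpha$.

*The lower bound.* Set $\omega=8b/v=2560/\alpha^3$. By (4), $\|\nabla^2F\|\le2563\alpha$, which is at most $\eta L$ for small $c_2$.

Since $\|\chi\|_\infty\le C\alpha$, Lemma 1 applies for $T\ge Cd/(k\alpha^2)$. The quantities $v$, $\varepsilon/\Gamma$ and $v/b$ are all of order $\alpha^3$, so the lemma gives a lower bound of $cd\alpha^{12}$. Multiplying by $(\ell/\eta)^2=\sigma_z^2/(2\ln3)$ completes the proof. ∎

### E. Proof of Theorem 3

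*The rule.* Fix a finite $\rho$-net $\{s_1,\dots,s_J\}$ of the ball of radius $D$ around $\theta^0$, and an integer $M$.

1. Run Random-$k$. For every $i$ and $j$, average the first $M$ values of entry $j$ received in rounds with $\|\theta^t-s_i\|\le\rho$. This gives vectors $\hat g_1,\dots,\hat g_J$.
2. Let $\hat\imath$ minimize $\|\hat g_i\|$. Continue with Random-$k$ until a round $t_0$ with $\|\theta^{t_0}-s_{\hat\imath}\|\le\rho$.
3. Draw one uniformly random mask $S$ and use it in all rounds $t\ge t_0$.

*The time $t_0$ is almost surely finite.* By strong convexity, $\mathcal C=\{\theta:\|\nabla f(\theta)\|^2\le2\eta L\sigma^2\}$ is compact. Outside $\mathcal C$, (8) shows that $f-f^*\ge0$ decreases in expectation by a fixed amount. Hence Random-$k$ visits $\mathcal C$ infinitely often, almost surely.

Fix a target cube, and a larger cube containing both it and $\mathcal C$. Gradients are bounded on the larger cube, and the thermal noise has a positive density. So from any point of the larger cube, all selected entries land in their target intervals with probability bounded away from zero. With positive probability, $\lceil d/k\rceil$ consecutive masks cover all entries. The target is therefore reached from $\mathcal C$ with probability bounded away from zero.

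By the conditional Borel–Cantelli lemma, every ball is visited infinitely often, and every entry is selected during infinitely many of these visits. Thus $t_0<\infty$ almost surely. Applying (8) up to the stopping time $\min\{t_0,T\}$ gives

$$
\mathbb E\sum_{t<\min\{t_0,T\}}\|\nabla f(\theta^t)\|^2\le\frac{2d(f(\theta^0)-f^*)}{k\eta}+\eta L\sigma^2\,\mathbb E\min\{t_0,T\}=o(T). \tag{15}
$$

*Accuracy at time $t_0$.* Each entry of $\hat g_i-\nabla f(s_i)$ is the sum of a term of magnitude at most $L\rho$ and an average of $M$ martingale differences. These have variance at most $\bar\sigma^2=\nu\big(L^2(2D+\rho)^2+\sigma_g^2\big)+\sigma_z^2$. Hence $X=\max_i\|\hat g_i-\nabla f(s_i)\|$ satisfies

$$
\mathbb EX^2\le2dL^2\rho^2+2Jd\bar\sigma^2/M.
$$

Some net point lies within $\rho$ of $\theta^*$, so

$$
\lambda\|s_{\hat\imath}-\theta^*\|\le\|\nabla f(s_{\hat\imath})\|\le L\rho+2X.
$$

Put $R=\|\theta^{t_0}-\theta^*\|$. Choosing first $\rho$ small and then $M$ large ensures $2L^2\,\mathbb ER^2\le\frac kd\eta L\sigma^2$, uniformly over the class.

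*The final phase.* Define

$$
\bar\theta=S\theta^*+(I-S)\theta^{t_0},\qquad e_t=f(\theta^t)-f^*,\qquad \sigma_S^2=\frac\nu N\sum_n\|S\nabla f_n(\theta^*)\|^2+k\sigma_z^2.
$$

Then $f(\bar\theta)-f^*\le LR^2/2$ and $\mathbb E\sigma_S^2\le\frac kd\sigma^2$. Convexity and smoothness give the standard inequalities

$$
\|\nabla f(\theta^t)\|^2\le2Le_t,\qquad \frac1N\sum_n\|\nabla f_n(\theta^t)-\nabla f_n(\theta^*)\|^2\le2Le_t.
$$

So for $t\ge t_0$, the right side of (6) is at most $6Le_t+2\sigma_S^2$. The vector $\theta^t-\bar\theta$ is supported on the selected entries. Using convexity and then $\eta L\le1/6$,

$$
\begin{aligned}
\mathbb E_t\|\theta^{t+1}-\bar\theta\|^2&\le\|\theta^t-\bar\theta\|^2-2\eta\big(e_t-LR^2/2\big)+\eta^2\big(6Le_t+2\sigma_S^2\big)\\
&\le\|\theta^t-\bar\theta\|^2-\eta e_t+\eta LR^2+2\eta^2\sigma_S^2.
\end{aligned}
$$

Sum over $t_0\le t<T$, use $\|\theta^{t_0}-\bar\theta\|\le R$ and $\|\nabla f(\theta^t)\|^2\le2Le_t$, and add (15). This gives

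$$
\limsup_{T\to\infty}\mathcal E_T\le2L^2\,\mathbb ER^2+4\frac kd\eta L\sigma^2\le5\frac kd\eta L\sigma^2,
$$

which proves part 1.

*Part 2.* Translate so that $\theta^0=0$, and take

$$
f_n(\theta)=\frac L2\|\theta\|^2+q_n\frac{\sigma_g}{\sqrt d}\mathbf 1^\top\theta .
$$

By (6) and (7), every rule satisfies

$$
\mathbb E\|\theta^{t+1}\|^2-\mathbb E\|\theta^t\|^2\ge-2\eta L\,\mathbb E\|S^t\theta^t\|^2+\eta^2\frac kd\sigma^2.
$$

We may assume that the floor is finite, so $\mathbb E\|\theta^T\|^2$ is bounded along a subsequence. Summing the inequality gives, along that subsequence,

$$
\frac1T\sum_{t<T}\mathbb E\|S^t\nabla f(\theta^t)\|^2\ge\frac k{2d}\eta L\sigma^2-o(1).
$$

The left side is at most $\mathcal E_T$ for every rule, and it equals $\frac kd\mathcal E_T$ for Random-$k$. ∎
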